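# A Short Proof of Consistency for Joint Estimation of Precision Matrices in Heterogeneous Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the spectral norm rate of Saegusa and Shojaie (2016) for the Laplacian shrinkage estimator of several precision matrices, under exponential or polynomial tails. An exact formula for the difference of two inverses turns first-order optimality into a linear inequality for the estimation error. No Taylor expansion or localization is needed, and the required sample size drops from order $\lambda^4s\log p$ to order $\lambda^2s\log p$. The same formula yields model selection consistency without a fixed point theorem.

## 1 Introduction

Sparse precision matrices are often estimated by penalizing the Gaussian likelihood. For data from several related subpopulations, Saegusa and Shojaie (2016), henceforth SS, combine an $\ell_1$ penalty with a graph Laplacian penalty that pulls similar subpopulations together. Their main result, Theorem 1, is a rate of convergence in spectral norm.

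The usual proofs of such rates are local. Rothman et al. (2008) expand the log-determinant with an integral remainder, bound its Kronecker product Hessian, and show that the objective increases on a small sphere around the truth. SS combine this argument with the cone condition of Negahban et al. (2012). The closest arguments to ours start from first-order optimality and the symmetrized Bregman divergence (Huang and Zhang, 2012; Sun et al., 2017). These also work in a neighborhood of the truth. Sun et al., for instance, construct an intermediate estimator in a small ball and use a further lemma to compare it with the actual one.

In this paper we remove the local analysis. For positive definite $A$ and $B$, the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ gives

$$
\operatorname{tr}\{(A^{-1}-B^{-1})(B-A)\}=\|A^{-1/2}(B-A)B^{-1/2}\|_F^2\ \ge\ \frac{\|B-A\|_F^2}{\|A\|_2\|B\|_2}. \tag{1}
$$

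Here $\|B\|_2$ appears to the first power, whereas a worst-case bound on the Hessian produces a square. With $B$ the estimator, (1) therefore leads to a linear inequality for the error, valid at any distance from the truth. Inequality (1) is not itself new: it is an elementary relative of the gradient inequality for self-concordant functions (Nesterov, 2004, Theorem 4.1.7). Our contribution is to use it in place of the expansion, the cone condition and the localization.

Section 2 defines the estimator. Section 3 states the results and compares their hypotheses with those of SS, whose sample size condition contains two misprints. Section 4 is a brief discussion, and proofs are in the Appendix. The whole proof of the main theorem is in Section 5.1. Numbered statements of SS refer to their January 2016 arXiv version.

## 2 Model and Estimator

### 2.1 Problem Setup

Each of $n$ independent observations in $\mathbb R^p$ belongs to one of $K\ge2$ subpopulations, the $k$th with probability $\pi_k>0$. Memberships are observed. Let $n_k$ be the subpopulation sizes, and put $w_k=n_k/n$ and $\gamma=\min_k\pi_k/2$.

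An observation $X^{(k)}$ from subpopulation $k$ has mean $\mu^{(k)}$, covariances $\sigma^{(k)}_{ij}$, precision matrix $\Omega_0^{(k)}$ and correlation matrix $\Psi_0^{(k)}$. The sample covariances, with divisor $n_k$, are $\hat\sigma_{ij}^{(k)}$, and the sample correlation matrix is $\Psi_n^{(k)}$. Define

$$
\Theta_0^{(k)}=(\Psi_0^{(k)})^{-1},\qquad \lambda=\max_k\|\Theta_0^{(k)}\|_2\ge1,\qquad s=\#\{(i,j):i\ne j,\ \theta^{(k)}_{0,ij}\ne0\text{ for some }k\}.
$$

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms.

### 2.2 The Laplacian Shrinkage Estimator

Let $L$ be a positive semidefinite $K\times K$ matrix, such as the normalized or unnormalized Laplacian of a network of subpopulations. For $K$-tuples $A,B$ of symmetric matrices, put $A_{ij}=(a_{ij}^{(1)},\dots,a_{ij}^{(K)})^T$ and

$$
\langle A,B\rangle=\sum_kw_k\operatorname{tr}(A^{(k)}B^{(k)}),\qquad \|A\|_1=\sum_k\sum_{i\ne j}|a^{(k)}_{ij}|,\qquad \|A\|_L=\sum_{i\ne j}(A_{ij}^TLA_{ij})^{1/2}.
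$$

The estimator of SS is

$$
\hat\Theta=\operatorname*{arg\,min}_{\Theta\succ0}\ \langle\Psi_n,\Theta\rangle-\sum_kw_k\log\det\Theta^{(k)}+\rho_n\|\Theta\|_1+\rho_n\rho_2\|\Theta\|_L, \tag{2}
$$

and $\hat\Omega^{(k)}$ has entries $\hat\theta^{(k)}_{ij}/(\hat\sigma^{(k)}_{ii}\hat\sigma^{(k)}_{jj})^{1/2}$. We set $b=\rho_2\|L\|_2^{1/2}$, so that $\rho_2\|A\|_L\le b\|A\|_1$.

## 3 Theoretical Properties

Throughout, $n,p\to\infty$, while $K$, $\pi_k$, $L$, $\rho_2\ge0$ and the constants $c_i$ are fixed. Both $s$ and $\lambda$ may grow. The first three conditions are required for all $j$ and $k$.

**Condition 1 (Exponential tails).** For all real $t$, $\ \mathbb E\exp\{t(X_j^{(k)}-\mu_j^{(k)})/(\sigma_{jj}^{(k)})^{1/2}\}\le e^{c_1^2t^2/2}$.

**Condition 2 (Polynomial tails).** With $c_2,c_3>0$ and $q=c_2+c_3+1$, $\ \mathbb E|X_j^{(k)}/(\sigma_{jj}^{(k)})^{1/2}|^{4q}\le c_4$.

**Condition 3 (Variances).** $\sigma_{jj}^{(k)}\ge c_5>0$.

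Put $a=c_1^2$ under Condition 1 and $a=c_4^{1/2}$ under Condition 2. In both cases $a\ge1$.

**Condition 4 (Sample size and regularization).**

(a) Under Condition 1, $\log p/n\to0$. Under Condition 2, $p\le c_7n^{c_2}$.

(b) $26a\sqrt{\log p/n}\le\rho_n=O(\sqrt{\log p/n})$.

(c) $\varepsilon_n\equiv(2+b)\lambda\rho_n\sqrt s/\gamma\le1/2$.

### 3.1 Consistency in Spectral Norm

**Theorem 1.** *Under Conditions 3 and 4, and either Condition 1 or Condition 2,*

$$
\sum_{k=1}^K\|\hat\Omega^{(k)}-\Omega_0^{(k)}\|_2=O_P\left(\sqrt{\frac{\lambda^4(s+1)\log p}{n}}\right).
$$

This is the rate of SS, including its dependence on $\lambda$. They obtain it with the tuning parameter and sample size specified in their Lemma 1, and we check in Section 3.3 that these satisfy Condition 4. Our hypotheses are weaker. The variances need no upper bound, and $n$ need only be of order $\lambda^2s\log p$. Both SS and, for a single population, Sun et al. (2017, Proposition A.1) require order $\lambda^4s\log p$.

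### 3.2 Model Selection Consistency

The next result is a by-product and is not used for Theorem 1. Let $S^{(k)}$ be the support of $\Theta_0^{(k)}$, diagonal included, and let $d$ be the largest number of nonzero entries in a row of any $\Theta_0^{(k)}$. Write $\|\cdot\|_{\rm col}$ for the maximum absolute column sum, and put $\kappa_\Psi=\max_k\|\Psi_0^{(k)}\|_{\rm col}$ and $\kappa_\Theta=\max_k\|\Theta_0^{(k)}\|_{\rm col}$.

**Condition 5 (Irrepresentability).** There is $\alpha\in(0,1]$ such that, for each $k$, with $\Gamma=\Psi_0^{(k)}\otimes\Psi_0^{(k)}$ and $S=S^{(k)}$, every row of $\Gamma_{S^cS}(\Gamma_{SS})^{-1}$ has absolute sum at most $1-\alpha$.

**Theorem 2.** *Assume Condition 1 or 2, Conditions 4(a) and 5, $b\le\alpha/4$, and*

$$
\frac{208a}{\alpha}\sqrt{\frac{\log p}{n}}\le\rho_n\le\frac{\alpha\gamma}{20\,d\,\kappa_\Psi\kappa_\Theta^2}.
$$

*With probability tending to one, each $\hat\Theta^{(k)}$ vanishes off $S^{(k)}$ and satisfies $\|\hat\Theta^{(k)}-\Theta_0^{(k)}\|_\infty\le2\kappa_\Theta^2\rho_n/\gamma$. In particular, if all nonzero off-diagonal entries of $\Theta_0$ exceed this bound in modulus, then $\hat\Omega$ and $\Omega_0$ have the same signs with probability tending to one.*

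We use the restricted problem of Ravikumar et al. (2011). Their argument, its refinement by Graczyk et al. (2025), and that of SS all rely on a fixed point theorem. Here the intermediate value theorem is enough.

### 3.3 Additional Results

**The hypotheses of SS.** Condition 4(a) and the upper bound in 4(b) are among their assumptions. Let $\bar\sigma=\max_{j,k}\sigma_{jj}^{(k)}$. Their choices of $\rho_n$ for exponential and polynomial tails make $\rho_n\sqrt{n/\log p}$ at least

$$
8\sqrt6\,C_1\bar\sigma(1+4c_1^2)\gamma^{-1/2}\qquad\text{and}\qquad2KC_1\bar\sigma\,c_4^{1/2}\gamma^{-1/2},
$$

respectively. Here $C_1\ge3c_5^{-2}+c_5\ge1$ is the constant computed in the proof of their Lemma 4(iii). Since $C_1\bar\sigma\ge3/c_5+c_5^2>3.9$ and $\gamma\le1/4$, both quantities exceed $26a$. This gives 4(b).

Under either tail condition, the sample size requirement of their Lemma 1 implies $(1+b)\lambda^2\rho_n\sqrt s\le\gamma/24$. Hence $\varepsilon_n\le1/12$, which gives 4(c).

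**Two misprints.** The printed Condition 4 of SS differs from their lemmas in two places. First, it puts an exponent $-1$ on the expression for $C_1$. That would allow $\rho_n$ to be an arbitrarily small multiple of the noise level, so we use the constant from their proof.

Second, its sample size bound does not carry the dependence on $\gamma$ and $\rho_2$ required by their Lemma 1. This is immaterial whenever the asserted rate tends to zero, since then $\varepsilon_n\to0$ and Theorem 1 applies. Otherwise the printed bound is insufficient, as the following result shows.

**Proposition 1.** *There are Gaussian models with $K=2$ and $\lambda^4(s+1)\log p/n=O(1)$ that satisfy Conditions 1 and 3 of SS and their printed sample size bound, but for which, with their $\rho_n$, $\sum_k\|\hat\Omega^{(k)}-\Omega_0^{(k)}\|_2\to\infty$ in probability.*

## 4 Discussion

The proof of Theorem 1 uses little about the Laplacian penalty. It needs only that this penalty is a sum over off-diagonal positions of seminorms dominated by a multiple of the $\ell_1$ norm. The same rate therefore holds for the fused and group penalties of Danaher et al. (2014), applied to inverse correlation matrices. The distribution of the data enters only through the entrywise bounds of Lemma 2 below.

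## 5 Appendix: Proofs and Technical Details

### 5.1 Consistency in Matrix Norms

We absorb the sampling error into the penalty. The objective in (2) is $F+g$, where

$$
F(\Theta)=\langle\Psi_0,\Theta\rangle-\sum_kw_k\log\det\Theta^{(k)},\qquad g(\Theta)=\langle\Psi_n-\Psi_0,\Theta\rangle+\rho_n\|\Theta\|_1+\rho_n\rho_2\|\Theta\|_L.
$$

Let $\xi_n=\max_kw_k\|\Psi_n^{(k)}-\Psi_0^{(k)}\|_\infty$.

**Lemma 1.** *If $\min_kw_k\ge\gamma$, $\xi_n\le\rho_n$ and $\varepsilon_n<1$, then (2) has a unique solution, and*

$$
\sum_k\|\hat\Theta^{(k)}-\Theta_0^{(k)}\|_F\le\frac{K\lambda\varepsilon_n}{1-\varepsilon_n}.
$$

*Proof.* Since $\Psi_n-\Psi_0$ has zero diagonals, $g(A)=\sum_{i\ne j}g_{ij}(A_{ij})$, where each $g_{ij}$ is convex and subadditive. Since $\xi_n\le\rho_n$,

$$
0\le g_{ij}(v)\le(2+b)\rho_n\sum_k|v_k|.
$$

The function $F$ is strictly convex, with compact sublevel sets in the positive definite cone. As $g\ge0$, the same is true of $F+g$, so $\hat\Theta$ exists and is unique.

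Put $\Delta=\hat\Theta-\Theta_0$, $x_k=\|\Delta^{(k)}\|_F$ and $x=\sum_kx_k$. The derivative of $F+g$ at $\hat\Theta$ in the direction $-\Delta$ is nonnegative. By convexity of $g$, this gives the first inequality in

$$
\langle\Psi_0-\hat\Theta^{-1},\Delta\rangle\le g(\Theta_0)-g(\hat\Theta)\le(2+b)\rho_n\sqrt s\,x. \tag{3}
$$

For the second, a position with $\Theta_{0,ij}=0$ contributes $-g_{ij}(\hat\Theta_{ij})\le0$. Each of the other $s$ positions contributes at most $g_{ij}(-\Delta_{ij})$, and we sum these bounds by Cauchy–Schwarz for each $k$.

On the other hand, $\|\hat\Theta^{(k)}\|_2\le\lambda+x_k$. Thus (1) and Cauchy–Schwarz give

$$
\langle\Psi_0-\hat\Theta^{-1},\Delta\rangle\ge\frac\gamma\lambda\sum_k\frac{x_k^2}{\lambda+x_k}\ge\frac\gamma\lambda\cdot\frac{x^2}{K\lambda+x}.
$$

Comparison with (3) yields $x\le\varepsilon_n(K\lambda+x)$, which is the claim. ∎

Bounds of the following type are standard (Ravikumar et al., 2011; Cai et al., 2011). We prove both tail cases with one Chernoff bound. The truncation level is that of Cai et al. A quadratic majorant, in the spirit of Catoni (2012), avoids estimating the truncation bias.

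**Lemma 2.** *Assume Condition 1 or 2, and Condition 4(a). Put $\eta_k=13a\sqrt{\log p/n_k}$. With probability tending to one, for all $k$,*

$$
w_k\ge\gamma,\qquad\max_j|\hat\sigma_{jj}^{(k)}/\sigma_{jj}^{(k)}-1|\le\eta_k,\qquad\|\Psi_n^{(k)}-\Psi_0^{(k)}\|_\infty\le2\eta_k.
$$

*On this event, $\xi_n\le26a\sqrt{\log p/n}$.*

*Proof.* The first bound follows from the law of large numbers. Condition on the memberships, fix $k$, drop it from the notation, and let $m=n_k\in[\gamma n,n]$. Put $Z_j=(X_j-\mu_j)/\sigma_{jj}^{1/2}$ and $Z_0=1$, and let

$$
t=\frac3{8a}\sqrt{\frac{\log p}m},\qquad\delta=12a\sqrt{\frac{\log p}m}.
$$

Both tend to zero. Set $T=\infty$ under Condition 1 and $T=1/t$ under Condition 2. We claim that, for large $n$, each $Y=\pm Z_iZ_j$ with $0\le i,j\le p$ satisfies

$$
\mathbb E[e^{tY}1\{Y\le T\}]\le1+t\,\mathbb EY+16a^2t^2. \tag{4}
$$

Under Condition 1, integrating $P(Z_j^2>u)\le2e^{-u/(2a)}$ gives $\mathbb E|Y|^r\le\max_j\mathbb EZ_j^{2r}\le2\,r!\,(2a)^r$. The terms of order $r\ge2$ in the exponential series therefore total at most $2\sum_{r\ge2}(2at)^r\le16a^2t^2$.

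Under Condition 2, centering gives $\mathbb E|Z_j|^{4q}\le2^{4q}c_4$, so $\mathbb EY^2\le16a^2$. Then (4) follows from $e^y1\{y\le1\}\le1+y+y^2$, which holds for all real $y$. In this case, the probability that some observation has some $Z_j^2>T$ is at most $mp\,2^{4q}c_4t^{2q}=O(n^{-c_3}\log^qn)$.

So in both cases, with probability tending to one, all sample values of all the $Y$ are at most $T$. Let a bar denote a sample mean. Markov's inequality, (4) and a union bound give

$$
P\Big(\max_{0\le i,j\le p}|\overline{Z_iZ_j}-\mathbb EZ_iZ_j|>\delta\Big)\le2(p+1)^2e^{-m(t\delta-16a^2t^2)}+o(1)=2(p+1)^2p^{-9/4}+o(1),
$$

which tends to zero uniformly in $m$.

Outside this event, $v_{ij}\equiv\hat\sigma_{ij}/(\sigma_{ii}\sigma_{jj})^{1/2}=\overline{Z_iZ_j}-\bar Z_i\bar Z_j$ is within $\delta+\delta^2\le\eta_k$ of $\psi_{0,ij}$. Taking $i=j$ gives the second bound. The third follows because $|\psi_{n,ij}|\le1$ and

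$$
|\psi_{n,ij}-v_{ij}|=|\psi_{n,ij}|\,|1-(v_{ii}v_{jj})^{1/2}|\le\eta_k.\qquad∎
$$

*Proof of Theorem 1.* On the event of Lemma 2, Lemma 1 applies and gives

$$
\sum_k\|\Delta^{(k)}\|_F\le2K\lambda\varepsilon_n=O(\lambda^2\sqrt{s\log p/n}).
$$

Fix $k$, and put $\Xi=\operatorname{diag}(\sigma_{jj}^{-1/2})$ and $R=\operatorname{diag}\{(\sigma_{jj}/\hat\sigma_{jj})^{1/2}\}$. Then $\|R-I\|_2=O(\sqrt{\log p/n})$ and

$$
\hat\Omega-\Omega_0=\Xi\{R\Delta R+(R-I)\Theta_0R+\Theta_0(R-I)\}\Xi.
$$

Once $\|R\|_2\le2$, this has spectral norm at most $c_5^{-1}(4\|\Delta\|_F+3\lambda\|R-I\|_2)$. Sum over $k$ and use $\lambda\ge1$. ∎

### 5.2 Model Selection Consistency

*Proof of Theorem 2.* Work on the event of Lemma 2, where $\xi_n\le\alpha\rho_n/8$. Put $\beta=3\alpha/8$. Then $g\ge0$, and $g-\rho_n\|\cdot\|_1$ is $\beta\rho_n$-Lipschitz with respect to $\|\cdot\|_1$.

For $u\in[0,1]$, let $\Theta_u$ minimize $F+ug$ over positive definite tuples supported on the sets $S^{(k)}$. At $u=0$ this is the true $\Theta_0$. The minimizers are unique and lie in the compact set $\{F\le F(\Theta_0)+g(\Theta_0)\}$, so they depend continuously on $u$.

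Put $\Delta=\Theta_u-\Theta_0$ and $D=\Psi_0-\Theta_u^{-1}$. Fix $k$ and suppress it. Optimality with respect to each symmetric pair of entries in $S$ gives $w_k\|D_S\|_\infty\le(1+\beta)\rho_n$. Since $\Psi_0\Delta=D\Theta_u$,

$$
M\equiv\Psi_0\Delta\Psi_0=D+D\Delta\Psi_0.
$$

Thus $\|M-D\|_\infty\le y\|D\|_\infty$, where $y=y(u)=\|\Delta\Psi_0\|_{\rm col}$. Also $\operatorname{vec}M=\Gamma\operatorname{vec}\Delta$ and $\Delta_{S^c}=0$, so Condition 5 gives $\|M_{S^c}\|_\infty\le(1-\alpha)\|M_S\|_\infty$.

Suppose that $y\le\alpha/8$. Then

$$
\|D_{S^c}\|_\infty\le\{(1-\alpha)(1+y)+y\}\|D\|_\infty\le(1-2\beta)\|D\|_\infty.
$$

Hence $\|D\|_\infty=\|D_S\|_\infty$. Using $\Delta=\Theta_0M\Theta_0$ and $(1+y)(1+\beta)\le2$, we obtain

$$
w_k\|D_{S^c}\|_\infty\le(1-\beta)\rho_n,\qquad\|\Delta\|_\infty\le2\kappa_\Theta^2\rho_n/\gamma. \tag{5}
$$

It follows that $y\le d\kappa_\Psi\|\Delta\|_\infty\le\alpha/10$. So the continuous function $y$ starts at zero and never takes a value in $(\alpha/10,\alpha/8]$. Therefore (5) holds at $u=1$, for every $k$.

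Finally, take $u=1$ and split any symmetric tuple $H$ into its parts $H_S$ and $H_{S^c}$ on and off the supports. The Lipschitz property gives $g(\Theta_1+H)\ge g(\Theta_1+H_S)+(1-\beta)\rho_n\|H_{S^c}\|_1$. By (5) and restricted optimality,

$$
\langle D,H\rangle+g(\Theta_1+H)-g(\Theta_1)\ge\langle D,H_S\rangle+g(\Theta_1+H_S)-g(\Theta_1)\ge0.
$$

Convexity of $F$ now shows that $\Theta_1=\hat\Theta$. ∎

*Remark.* This recovers Theorem 2 of SS with two amendments, and we do not claim their statement without them. We require $\rho_n\to0$. We also include the factor $1/\alpha$ in the lower bound on $\rho_n$, which their Lemma 8 needs but their theorem omits.

To see this, let $\kappa_\Gamma=\max_k\|(\Theta_0^{(k)}\otimes\Theta_0^{(k)})_{S^{(k)}S^{(k)}}\|_{\rm col}$. Column $(i,i)$ of this matrix contains every nonzero $\theta_{0,ii}\theta_{0,ij}$ and every $\theta_{0,ij}^2$, and $\theta_{0,ii}\ge1$. Hence $\kappa_\Theta\le\kappa_\Gamma$ and $\kappa_\Theta^2\le d\kappa_\Gamma$. SS work under $b\le\alpha^2/\{4(2-\alpha)\}$ and $d\kappa_\Psi^3\kappa_\Gamma^2\rho_n\le\alpha\min_k\pi_k^2/4032$, which imply our upper bounds on $b$ and $\rho_n$. Moreover $(\kappa_\Theta^2\rho_n)^3\le(d\kappa_\Gamma^2\rho_n)^2\rho_n\to0$, so their constant lower bound on the nonzero entries suffices.

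### 5.3 The Printed Sample Size Bound

*Proof of Proposition 1.* Let $N=3^h\to\infty$ and $p=N^3$, and index the first $N$ coordinates by $\mathbb F_3^h$. On this block put $A_{ij}=\operatorname{Re}(\zeta^{i\cdot j})/(2\sqrt N)$, where $\zeta$ is a primitive cube root of unity. Put $A_{ij}=0$ elsewhere. The matrix $(\zeta^{i\cdot j}/\sqrt N)$ is unitary, so $\|A\|_2\le1/2$.

Let both subpopulations be centered Gaussian with precision matrix $I+A$, and take $b\le1/6$. The variances lie in $[2/3,2]$, so $\lambda\le3$ and $\|\Psi_0^{(k)}\|_2\le3$. The $s=N^2-N$ nonzero off-diagonal entries of $\Theta_0^{(k)}$ have modulus at least $1/(6\sqrt N)$. A fraction $1/3+o(1)$ of them are positive, namely those with $i\cdot j=0$.

Take the smallest $n$ allowed by the printed Condition 4(i) of SS. Then $n\asymp N^2\log p$ with constants independent of $\pi_1$. Consequently $c\le N\rho_n=O(1)$ for some $c>0$ independent of $\pi_1$.

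Fix $B$, and suppose that the event of Lemma 2 holds and that $\max_k\|\hat\Theta^{(k)}\|_2\le B$. The existence of $\hat\Theta$ and inequality (3) did not use $\varepsilon_n<1$. Together with (1), they give $\gamma x^2/(K\lambda B)\le(2+b)\rho_n\sqrt s\,x$, so $x=O(1)$. Hence only $O(N)$ entries of $\hat\Theta^{(1)}$ in the block have the wrong sign.

The optimality conditions for (2) read $(\hat\Theta^{(1)})^{-1}=\Psi_n^{(1)}+(\rho_n/w_1)U$. Here $\|U\|_\infty\le1+b$, and $|U_{ij}-\operatorname{sign}\hat\theta^{(1)}_{ij}|\le b$ at nonzero off-diagonal entries. Let $z$ be the unit vector that is constant on the block and zero elsewhere. Then $z^TUz\le-N\{1/6-o(1)\}$. Since $\|\Psi_n^{(1)}-\Psi_0^{(1)}\|_\infty\le\rho_n/\sqrt{w_1}$,

$$
0<z^T(\hat\Theta^{(1)})^{-1}z\le3-\frac{N\rho_n}{w_1}\Big\{\frac16-\sqrt{w_1}-o(1)\Big\}.
$$

As $w_1\to\pi_1$ in probability, this is impossible, with probability tending to one, for a sufficiently small fixed $\pi_1$ not depending on $B$. Thus $\max_k\|\hat\Theta^{(k)}\|_2\to\infty$ in probability. The sample variances are bounded on the event of Lemma 2, and $\|\Omega_0^{(k)}\|_2\le3/2$, so the claim follows. ∎
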